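# BREAKDOWN AND THE NUMBER OF PARAMETERS IN NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In linear regression, each parameter lowers the number of tolerable outliers by half an observation. We ask what a parameter costs in nonlinear regression. We consider continuous models with $p$ parameters that have unbounded fitted values and are tame (o-minimal), as are all models built from algebraic operations, exponentials and logarithms. We prove that if bounding the curve on any one ball bounds it at each point, then for almost every design it is enough to bound it at $p$ design points. Least median of squares and least trimmed squares then satisfy the same finite sample breakdown bound as in a linear model with $p$ parameters. For random designs with a positive density and unbounded independent errors, there is only one alternative: at every coverage above one half, their breakdown points eventually stay below a constant smaller than 1/2. When protection is required uniformly in the true parameter, the same dichotomy holds for the best of all estimators, with $2p$ in place of $p$. Both counts are sharp, and a sinusoid with bounded frequency attains both.

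KEY WORDS: Breakdown function, Fullness, General position, Least median of squares, Least trimmed squares, O-minimal structure.

## 1. INTRODUCTION

This article relates the breakdown point of a nonlinear regression fit to the number of its parameters. For a linear model with $p$ parameters and $n$ design points in general position, the relation is classical. The highest breakdown point of a regression equivariant estimator is $(\lfloor (n-p)/2\rfloor+1)/n$. Least median of squares (LMS) and least trimmed squares (LTS) attain it when suitably tuned (Rousseeuw 1984; Rousseeuw and Leroy 1987).

Stromberg and Ruppert (1989) carried breakdown analysis over to nonlinear models by applying it to fitted values. Their examples all have two parameters, yet behave in three ways. A curve $g(\alpha+\beta x)$ with $g$ increasing from $-\infty$ to $\infty$ behaves like a straight line. When $g$ has a horizontal asymptote, their bounds depend on the data. And the Michaelis–Menten curve can tolerate one *more* outlier than a straight line. The last observation suggests a question. Can a two-parameter curve tolerate one outlier *fewer* than a straight line, or ten fewer, or $\sqrt n$ fewer? We show that for tame unbounded models and large random samples it cannot. It does at least as well as the straight line, or it loses a fixed fraction of the sample.

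The model is
$$y_i=h(x_i,\theta_0)+e_i,\qquad i=1,\dots,n. \tag{1.1}$$
The $x_i$ lie in an open set $X\subset\mathbb R^d$, the parameter space is $\Theta\subset\mathbb R^p$, and $h$ is continuous on $X\times\Theta$. A point $x$ is *nontrivial* if $h(x,\cdot)$ is not constant. Let $A$ be either a single point of $X$ or the set of all nontrivial points. We assume throughout that $A$ is nonempty and
$$\sup_\theta |h(x,\theta)|=\infty\quad\text{for every }x\in A. \tag{1.2}$$
This excludes bounded models, but allows any curve with a free amplitude.

Let $D_n^m$ consist of the samples obtained from the observed one by replacing $m$ observations with points of $X\times\mathbb R$. The *breakdown number* of an estimator $\hat\theta$ is
$$m_n=\min\Big\{m:\ \sup_{\chi\in D_n^m}|h(x,\hat\theta(\chi))|=\infty\text{ for some }x\in A\Big\}.$$
Under (1.2), $m_n/n$ is Stromberg and Ruppert's breakdown function at $x$ for the first choice of $A$, and their breakdown point for the second.

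The standard lower bounds on $m_n$ require knowing how many design points are needed to hold the fit in check. This is the hypothesis of Stromberg and Ruppert's Theorem 3. For parameter estimates it is the *fullness* of Vandev (1993) and Vandev and Neykov (1998). Müller and Neykov (2003) obtained the fullness of generalized linear models from identifiability. Müller and Schäfer (2010) showed that this link fails in nonlinear regression, and computed the fullness directly for some two-parameter models. We know of no earlier general bound in terms of $p$.

Identifiability itself does obey such a bound. For analytic models, $2p+1$ generic design points separate all distinguishable parameters (Sontag 2002; see also Amir et al. 2023). Grohs and Trödler (2026) give a stable version on compact sets of full-rank parameters. These results do not control breakdown, which happens as the parameter leaves every compact set.

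Section 2 extends general position to nonlinear models and shows that almost every design has it; see Theorem 1, on which the paper rests. Section 3 derives the dichotomy for LMS and LTS, and exhibits a large class of models on its favorable side. Section 4 treats all estimators under a uniform notion of breakdown, where a parameter can cost twice as much. Section 5 gives an example. The proofs are in the Appendix.

## 2. GENERAL POSITION FOR NONLINEAR MODELS

We call $h$ *tame* if its graph is definable in an o-minimal expansion of the real field (van den Dries 1998). Every formula built from algebraic operations, maxima, $\exp$, $\log$ and analytic functions restricted to compact boxes is tame, on any domain described by finitely many inequalities between such formulas (van den Dries and Miller 1994).

Call $x$ a *node* of a sequence $(\theta_s)$ if $h(x,\theta_s)$ stays bounded, while $\sup_{u\in B}|h(u,\theta_s)|\to\infty$ for every ball $B\subset X$ centered at $x$. The pivot of a line that turns toward the vertical is a node.

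**Theorem 1**

*Let $h$ be tame, and let $E$ be the set of $(x_1,\dots,x_p)\in X^p$ whose entries are all nodes of one sequence. Then the closure of $E$ has Lebesgue measure zero.*

We say that a design is in *general position* if no $p$ of its points form an element of $E$. For $h(x,\theta)=x^T\theta$, the set $E$ consists of the linearly dependent $p$-tuples, so this is the usual notion. By Theorem 1, almost every design is in general position.

The idea is that the curves with $|\theta|=R$ have only $p-1$ degrees of freedom, too few to move $p$ nodes independently. A similar loss of one dimension at infinity underlies Noether normalization and the theory of limits of definable families (van den Dries 2005). Our proof is direct and uses the trace of a hat matrix.

A sequence *explodes* if $|h(x,\theta_s)|\to\infty$ for some $x\in A$. A tuple of points is *loose* if some exploding sequence has $h(\cdot,\theta_s)$ bounded at each of them. Define

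$N\equiv$ the largest number of design points that form a loose tuple,

$q\equiv$ the supremum of the $j$ for which the loose $j$-tuples have positive measure in $X^j$, or $0$ if there is no such $j$.

A *plateau* is an open ball $B\subset X$ such that some exploding sequence has $\sup_s\sup_{u\in B}|h(u,\theta_s)|<\infty$. Thus $h$ has no plateau exactly when a bound on the curve over any ball implies a bound at each point of $A$. For example, $e^{\alpha+\beta x}$ has a plateau, since $e^{s(x-x_0)}$ is bounded on one side of $x_0$ and explodes on the other. Nodes, loose tuples and plateaus depend only on the family of curves and not on its parameterization.

**Corollary 1**

*Let $h$ be tame. If it has no plateau, then $N\le p-1$ for every design in general position, and $q\le p-1$. If it has a plateau, then $q=\infty$.*

Theorem 1 also bounds the fullness of a general loss function, such as a negative log-likelihood.

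**Corollary 2**

*Let $\ell(z,\theta)$ be continuous and tame, with $z$ in an open set and $\theta\in\Theta\subset\mathbb R^p$. Suppose that $\{\theta:\sup_{z\in B}\ell(z,\theta)\le C\}$ is compact for every ball $B$ and constant $C$. Then almost every sample is $p$-full. That is, $\{\theta:\max_{i\in J}\ell(z_i,\theta)\le C\}$ is compact for every $C$ and every set $J$ of $p$ indices.*

## 3. BREAKDOWN OF THE LMS AND LTS ESTIMATORS

Let $r^2_{(1)}(\theta)\le\dots\le r^2_{(n)}(\theta)$ be the ordered squared residuals. For a coverage $k$, the LMS and LTS criteria are
$$Q(\theta)=r^2_{(k)}(\theta)\qquad\text{and}\qquad Q(\theta)=\sum_{i=1}^k r^2_{(i)}(\theta).$$
Minimizers need not exist in a nonlinear model. We therefore let $\hat\theta$ be any rule with $Q(\hat\theta)\le\inf_\theta Q(\theta)+1$, which includes exact minimizers. In this section $m_n$ refers to any such rule, for either criterion.

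**Theorem 2**

*Let $h$ be tame with no plateau, let the design be in general position, and let $p\le k\le n$. Then, whatever the responses,*
$$m_n\ge\min(n-k+1,\ k-p+1).$$
*In particular, $k=\lfloor(n+p+1)/2\rfloor$ gives $m_n\ge\lfloor(n-p)/2\rfloor+1$.*

These are the bounds of the linear model. The next theorem identifies the exact cost of the parameters, and shows that nothing lies between the linear bound and the loss of a fixed fraction.

**Theorem 3**

*Let $h$ be tame. In (1.1), let the pairs $(x_i,e_i)$ be independent and identically distributed. Suppose that $x_i$ has a positive density on $X$, and that $e_i$ is independent of $x_i$ and has unbounded support. Let $n/2<k=k_n\le n$.*

*(a) If $h$ has no plateau, then $q\le p-1$ and, almost surely for all large $n$,*
$$m_n=\min(n-k+1,\ k-q).$$

*(b) If $h$ has a plateau, there is a constant $c>0$, not depending on the coverage, such that almost surely $m_n\le(\tfrac12-c)n$ for all large $n$.*

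Many familiar models can be kept on the favorable side by restricting only the parameters that enter nonlinearly.

**Theorem 4**

*Let $X$ be a bounded open box and $\Lambda$ a compact box. Let*
$$h(x,\theta)=\sum_{j=1}^l a_j\phi_j(x,\lambda),\qquad \theta=(a,\lambda)\in\mathbb R^l\times\Lambda,$$
*where each $\phi_j$ is real analytic on a neighborhood of $\bar X\times\Lambda$. Then $h$ is tame and has no plateau.*

Theorem 4 is a qualitative relative of the Bernstein inequality of Fefferman and Narasimhan (1995), and we include a short proof. The $\phi_j$ may become linearly dependent on $\Lambda$, as happens when two rates coincide. Theorem 2 therefore covers sums of exponentials, sinusoids, logistic curves or Gaussian peaks on a bounded box. It is enough that the rates, frequencies, locations and inverse widths lie in compact intervals.

Application: The Michaelis–Menten curve is $h(x,\theta)=Vx/(K+x)$, with $V,K\ge0$ and $X=(0,\infty)$. It satisfies $0\le h(x,\theta)\le\max(1,x/u)\,h(u,\theta)$ for all $x$ and $u$, so $N=q=0$. With $k=\lfloor n/2\rfloor+1$, inequality (A.3) gives $m_n=\lceil n/2\rceil$, against $\lfloor n/2\rfloor$ for a straight line. This is the gain that Stromberg and Ruppert noticed, although it occurs only for odd $n$. They attributed it to the curve passing through the origin. But $\theta_1x+\theta_2x^2$ does so too, and has $q=1$. The gain comes from the absence of nodes.

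## 4. UNIFORM BREAKDOWN OF ARBITRARY ESTIMATORS

No upper bound on $m_n$ holds for all estimators, since a constant estimator never breaks down. In linear models such estimators are excluded by equivariance, which is generally unavailable here (see Davies and Gather 2005). Equivariance also makes the protection uniform in the true parameter, and that can be required in any model.

Fix the design. Let $D_n^m(\theta,\sigma)$ consist of the samples obtained by $m$ replacements from a sample with $|y_i-h(x_i,\theta)|\le\sigma$ for all $i$. The *uniform breakdown number* of $\hat\theta$ is the least $m$ such that, for some $x\in A$ and $\sigma<\infty$,
$$\sup_{\theta\in\Theta}\ \sup_{\chi\in D_n^m(\theta,\sigma)}|h(x,\hat\theta(\chi))-h(x,\theta)|=\infty .$$
Let $m_n^*$ be its largest value over all estimators. It is governed by the *difference model*
$$\Delta(x,(\theta,\theta'))=h(x,\theta)-h(x,\theta'),$$
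which has $2p$ parameters. Write $N^*$ and $q^*$ for the numbers $N$ and $q$ of $\Delta$.

**Theorem 5**

*For every design, $m_n^*=\lceil(n-N^*)/2\rceil$. If $N^*<n$, then LMS and LTS with $k=\lfloor(n+N^*)/2\rfloor+1$ attain this value. Now let $h$ be tame, and let the $x_i$ be independent with a common positive density on $X$. Then the following hold almost surely.*

*(a) If $\Delta$ has no plateau, then $m_n^*\ge\lfloor(n-2p)/2\rfloor+1$ for all $n$, and $m_n^*=\lceil(n-q^*)/2\rceil$ for all large $n$.*

*(b) If $\Delta$ has a plateau, then $m_n^*\le(\tfrac12-c)n$ for a constant $c>0$ and all large $n$.*

The first assertion uses the familiar argument that one contaminated sample can arise from two parameters (compare He and Simpson 1993). The bound in terms of $2p$ comes from Theorem 1. Part (a) applies to every model of Theorem 4, because its difference model has the same form.

Say that $h$ has a *free amplitude* if its family of curves is closed under multiplication by positive constants. Say that it has $p$ *effective parameters* if $\Theta$ contains an open ball of $\mathbb R^p$ on which distinct parameters give distinct curves. For such models we can list all possible costs.

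**Theorem 6**

*Let $h$ be tame, with a free amplitude and $p$ effective parameters, and let $A$ be the set of nontrivial points. If $\Delta$ has no plateau, then*
$$0\le q\le p-1\le q^*\le 2p-1. \tag{4.1}$$
*Every pair of integers satisfying (4.1) occurs for some such model.*

A linear model with $p$ effective parameters and no plateau has $q=q^*=p-1$. Within the class of Theorem 6, linearity is thus the worst case for ordinary breakdown and the best case for uniform breakdown.

Application: A difference of Michaelis–Menten curves is a polynomial of degree at most one, multiplied by $w(x)=x/\{(K+x)(K'+x)\}$. For fixed $x$ and $u$, the ratio $w(x)/w(u)$ is bounded in $K$ and $K'$. Bounds at two distinct points therefore give a bound at any point, and $q^*=1$ by (4.1). In the uniform sense the advantage over a straight line disappears.

Remark: The two notions can fall on opposite sides of the dichotomy. On $X=\mathbb R$, the model $\sinh(\alpha+\beta x)$ has no plateau, and Stromberg and Ruppert's Theorem 4 gives it breakdown point $\lfloor n/2\rfloor/n$. However,
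$$\sinh\{s(u-u_0)+\delta\}-\sinh\{s(u-u_0)-\delta\}=2\sinh\delta\,\cosh s(u-u_0).$$
With $\sinh\delta=e^{-sL}$, this is bounded for $|u-u_0|\le L$ and explodes elsewhere. If $A=\{x\}$ and $x$ is not a design point, such an interval can cover all design points on one side of $x$. Hence $N^*\ge n/2$ and $m_n^*\le\lceil n/4\rceil$.

## 5. AN EXAMPLE

Consider harmonic regression,
$$h(x,\theta)=a\cos\omega x+b\sin\omega x,\qquad \tfrac12\le\omega\le3,\qquad A=X=(-1,10).$$
Here $p=3$, so Theorems 4 and 6 give $q\le2$ and $q^*\le5$. Both bounds are attained.

The curves $s\sin\omega(x-x_1)$ vanish at $x_1$ and $x_1+\pi/\omega$. Every pair of points at a distance between $\pi/3$ and $2\pi$ is therefore loose, and $q=2$.

For $q^*$, consider the differences
$$f(x)=\sin\omega_2x+a_2\cos\omega_2x+b_1\sin\omega_1x+a_1\cos\omega_1x .$$
At $(\omega_2,a_2,\omega_1,a_1,b_1)=(2,0,1,0,-1)$ we have $f=\sin2x-\sin x$, which vanishes at $0,\pi/3,\pi,2\pi$ and $3\pi$. A linear combination of the five parameter derivatives there has the form $L_1(x)\cos x+L_2(x)\cos2x+\kappa\sin x$, with $L_1$ and $L_2$ affine. Suppose it vanishes at the five points. The points $0$ and $2\pi$ give $L_1+L_2\equiv0$, the points $\pi$ and $3\pi$ give $L_2-L_1\equiv0$, and then $\pi/3$ gives $\kappa=0$. So the Jacobian is nonsingular. By the implicit function theorem, every nearby 5-tuple consists of zeros of some nonzero $f$. The sequence $sf$ shows that the tuple is loose for $\Delta$, and $q^*=5$.

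Under the sampling assumptions of Theorem 3, with $k=\lfloor n/2\rfloor+1$ and $n$ large, we obtain
$$m_n=\lfloor n/2\rfloor-1,\qquad m_n^*=\lceil(n-5)/2\rceil .$$
The sinusoid costs as much as a quadratic for ordinary breakdown, and as much as a quintic for uniform breakdown.

If all $\omega\ge\frac12$ are allowed, the model is analytic but no longer tame. It still has no plateau, because a bound on an interval bounds the amplitude. Yet for any design, Dirichlet's approximation theorem gives integers $j_s\to\infty$ with $|\sin\pi j_sx_i|\le1/s$ for all $i$. Since $\int_X\sin^2(\pi j_sx)\,dx\to11/2$, there is an $x$ at which $\sin\pi j_sx$ does not tend to zero. A subsequence of the curves $s\sin(\pi j_s\,\cdot)$ then explodes at $x$ while staying bounded at every design point. Thus $N=n$, and analyticity cannot replace tameness in Corollary 1.

## APPENDIX: PROOFS

We use the following facts about an o-minimal expansion of the real field (van den Dries 1998).

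(F1) A set described from definable sets by a first-order formula is definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.

(F2) The domain of a definable map splits into finitely many cells, with the map $C^1$ on each open cell. A cell in $\mathbb R^p$ is definably homeomorphic to $\mathbb R^j$ for some $j\le p$, and is open if it has an interior point. Definable sets are Borel, and one with empty interior has a closure of measure zero.

(F3) From a definable family of nonempty sets one can choose an element of each, definably.

(F4) A definable function on $(0,1)$ is continuous, and constant or strictly monotone, on some $(0,t_0)$.

**Lemma 1**

*Let $U$ be an open ball. Let $W_1,\dots,W_l$ be definable sets whose union contains a ray $(R(z),\infty)\times\{z\}$ for each $z\in U$. Then some $W_j$ contains $(R_0,\infty)\times U'$ for some $R_0$ and some open ball $U'\subset U$.*

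*Proof.* By (F1), the countably many definable sets $\{z\in U:(R_0,\infty)\times\{z\}\subset W_j\}$, with $R_0\in\mathbb N$ and $j\le l$, cover $U$. One of them has positive measure, and so has an interior point by (F2). □

**Proof of Theorem 1**

*Step 1: Reduction.* Nodes persist along subsequences, and every sequence has a subsequence in a single cell of $\Theta$. It is therefore enough to treat one cell. After reparameterizing the cell and adding idle coordinates, we may assume that $\Theta=\mathbb R^p$.

Let $E_M$ be the set of $z=(x_1,\dots,x_p)$ such that, for every $t\in(0,1)$, some $\theta$ satisfies
$$|h(x_i,\theta)|\le M,\qquad \sup_{u\in X,\ |u-x_i|<t}|h(u,\theta)|>1/t,\qquad i=1,\dots,p. \tag{A.1}$$
The sets $E_M$ and their union $E$ are definable. By (F2) it suffices to show that $E$ has empty interior. Suppose not. Then $E_M$ has positive measure for some integer $M$, and so contains an open ball $U\subset\mathbb R^{pd}$.

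*Step 2: A family of rank at most $p-1$.* By (F3), choose a definable $\eta(t,z)$ satisfying (A.1) for $z\in U$. Since $h$ is bounded on compact subsets of $X\times\mathbb R^p$, we have $|\eta(t,z)|\to\infty$ as $t\to0$. By (F4), $|\eta(\cdot,z)|$ is continuous and strictly decreasing on an interval $(0,t(z))$. By (F3), we may take $t(z)$ definable.

Using $R=|\eta(t,z)|$ as the variable in place of $t$, we obtain a definable map $\vartheta(R,z)$, defined for $z\in U$ and $R>R(z)$, with
$$|\vartheta(R,z)|=R,\qquad |h(x_i,\vartheta(R,z))|\le M,\qquad i=1,\dots,p. \tag{A.2}$$
Moreover, each entry $x_i$ of $z$ is a node of the sequence $\vartheta(R_s,z)$ whenever $R_s\to\infty$.

By (F2) and Lemma 1, we may shrink $U$ so that $\vartheta$ is $C^1$ on $(R_0,\infty)\times U$ for some $R_0>0$. Let $D$ be its $p\times pd$ Jacobian with respect to $z$. Using Lemma 1 again, we may assume that $D$ has constant rank. Differentiating $|\vartheta|^2=R^2$ in $z$ gives $\vartheta^TD=0$, so the rank is at most $p-1$.

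*Step 3: One point has leverage below one.* Let $H$ be the orthogonal projection of $\mathbb R^{pd}$ onto the row space of $D$. It is definable, and it is continuous because the rank is constant. Its $p$ diagonal $d\times d$ blocks are positive semidefinite, and their traces sum to at most $p-1$. So at each $(R,z)$, some block has $\operatorname{tr}H_{ii}\le1-1/p$. By Lemma 1 we may assume that one index $i$ works on all of $(R_0,\infty)\times U$.

Put $P=I-H$, and let $P_i$ be its $i$th block column. All eigenvalues of $P_{ii}$ are at least $1/p$. For $w\in\mathbb R^d$, define the continuous vector field $v=P_iP_{ii}^{-1}w$. Then $Dv=0$, and the $i$th block of $v$ is $w$. Since $P_i^TP_i=P_{ii}$,
$$|v|^2=w^TP_{ii}^{-1}w\le p|w|^2 .$$

*Step 4: Moving that point.* Take a closed ball in $U$ with center $z^0=(x_1^0,\dots,x_p^0)$ and radius $\rho>0$. Fix $R>R_0$ and $|w|\le\rho/\sqrt p$. By Peano's existence theorem, the equation $\dot z=v(R,z)$ with $z(0)=z^0$ has a solution in this ball for times in $[0,1]$. Along the solution $\vartheta(R,\cdot)$ is constant, and the $i$th block of $z(1)$ is $x_i^0+w$. Applying (A.2) at $z(1)$ gives
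$$|h(x_i^0+w,\vartheta(R,z^0))|\le M\qquad\text{for all }R>R_0\text{ and }|w|\le\rho/\sqrt p .$$
This contradicts the fact that $x_i^0$ is a node. □

**Proof of Corollaries 1 and 2**

Suppose that $h(\cdot,\theta_s)$ is bounded at each entry of a $p$-tuple outside $E$. One entry is not a node, so a subsequence is uniformly bounded on a ball around it. If the sequence explodes, this ball is a plateau. Hence, in the absence of a plateau, every loose $p$-tuple lies in $E$. Since subtuples of loose tuples are loose, this gives $N\le p-1$ in general position, and $q\le p-1$. If $B$ is a plateau, every tuple from $B$ is loose, and $q=\infty$.

For Corollary 2, apply Theorem 1 to $\max(\ell,0)$ and take a sample in general position. By the same argument, any sequence in $\{\theta:\max_{i\in J}\ell(z_i,\theta)\le C\}$ has a subsequence in one of the compact sets of the hypothesis. A further subsequence converges in $\Theta$, and its limit satisfies the same inequalities by continuity. □

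**Proof of Theorem 2**

We show that for every sample and every $1\le k\le n$,
$$\min(n-k+1,\ k-N)\le m_n\le n-k+1. \tag{A.3}$$
The theorem then follows from Corollary 1. The two arguments are adapted from Theorems 3 and 2 of Stromberg and Ruppert (1989).

Let $m\le n-k$ and $m<k-N$. Fix any parameter, and let $C$ be its residual sum of squares on the original sample. Every contaminated sample retains $k$ original points, so $Q(\hat\theta)\le C+1$. Since $Q\ge r^2_{(k)}$, at least $k-m>N$ original points have squared residual at most $C+1$. If a sequence of estimates exploded, the same points would have this property along a subsequence, and they would be loose. This contradicts the definition of $N$.

For the upper bound, take $x\in A$. By symmetry, assume that $\sup_\theta h(x,\theta)=+\infty$. Replace $n-k+1$ observations by $(x,y)$, and suppose that $|h(x,\hat\theta)|\le M$ for all $y$. Any $k$ points include a replacement, so $Q(\hat\theta)\ge(y-M)^2$ for $y>M$. A fixed $\theta'$ with $h(x,\theta')=M'>M$ has $Q(\theta')\le(y-M')^2+O(1)$. Thus $Q(\hat\theta)-Q(\theta')\to\infty$ as $y\to\infty$, a contradiction. □

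**Lemma 2**

*Under the assumptions of Theorem 3, for each $t>0$ there is a $b>0$ with the following property. Almost surely, for all large $n$ and all $\theta$, at least $bn$ of the first $n$ observations have $|y_i-h(x_i,\theta)|>t$.*

*Proof.* The bands $\{(x,y):|y-h(x,\theta)|<t+1\}$ form a definable family, and hence a Vapnik–Chervonenkis class (Laskowski 1992). Their empirical frequencies therefore converge uniformly, almost surely. By continuity it is enough to consider a countable dense set of $\theta$, so there is no measurability problem.

Since the errors have unbounded support, there are two intervals of positive error probability at a distance greater than $2t+2$. Given $x$, the errors allowed by a band miss one of them entirely. Hence all bands have probability at most $1-2b$, for some $b>0$. □

**Proof of Theorem 3**

Both parts use the same contamination. Let $(\theta_s)$ explode at $x\in A$. Keep the first $n'=n-m$ observations, replace the others by $(x,h(x,\theta_s))$, and let $\hat\theta_s$ be the resulting estimate. In each case $Q(\theta_s)$, and hence $Q(\hat\theta_s)$, will be bounded in $s$. If $m<m_n$, then $h(x,\hat\theta_s)$ is bounded and the residuals of the replacements diverge. Consequently,
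$$m<m_n\ \Longrightarrow\ \text{for large }s,\text{ the }k\text{ smallest squared residuals of }\hat\theta_s\text{ belong to original points.} \tag{A.4}$$

(a) Corollary 1 gives $q\le p-1$. Almost surely no $q+1$ design points are loose, so (A.3) gives the lower bound. By (A.3), it remains to show that $m=k-q$ replacements cause breakdown when $k-q\le n-k$.

Almost surely, one of the successive disjoint blocks of $q$ design points is loose. Let $I$ be its index set, let $(\theta_s)$ be an exploding sequence bounded there, and put
$$C=\sum_{i\in I}\sup_s\{y_i-h(x_i,\theta_s)\}^2 .$$
None of these depends on $n$. Since $n'\ge k>n/2$, the block is retained for large $n$, and then $Q(\theta_s)\le C$. If $m<m_n$, then by (A.4) at most $n'-k=n-2k+q<q$ of the first $n'$ observations have squared residual above $C+1$ at $\hat\theta_s$. For large $n$ this contradicts Lemma 2, which holds almost surely for all integer $t$ at once.

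(b) Let $(\theta_s)$ explode while $|h(\cdot,\theta_s)|\le M$ on a ball $B$. Choose $t_0>M$ so that
$$2a\equiv\Pr(x_1\in B,\ |y_1|\le t_0-M)>0 .$$
Take $b$ from Lemma 2 with $t^2=t_0^2+1$. Put $\gamma=\min(a/4,b/6)$ and $m=\lceil(\frac12-\gamma)n\rceil$. We show that $m_n\le m$ for large $n$, which proves (b) with $c=\gamma/2$.

By (A.3) we may assume that $m\le n-k$. Then
$$n'\ge k>n/2,\qquad n'-k\le\gamma n,\qquad 0\le k-m\le2\gamma n .$$
For large $n$, at least $an'\ge2\gamma n$ retained points have absolute residual at most $t_0$ at every $\theta_s$. So $Q(\theta_s)\le t_0^2$ for LMS, and $Q(\theta_s)\le2\gamma nt_0^2$ for LTS.

Suppose that $m<m_n$. By (A.4) and Lemma 2, for large $s$ at least $bn'-\gamma n\ge2\gamma n$ of the $k$ smallest squared residuals of $\hat\theta_s$ exceed $t_0^2+1$. Once $2\gamma n\ge1$, this gives $Q(\hat\theta_s)>Q(\theta_s)+1$ for either criterion, a contradiction. □

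**Proof of Theorem 4**

The model is definable in the o-minimal structure generated by the restricted analytic functions. In that structure, a definable function on $(0,1)$ has a convergent Puiseux expansion at $0$, with finitely many negative powers (van den Dries 1986).

Suppose that $B$ is a plateau, with bound $M$ and explosion at $x$. By (F3) there is a definable curve $\theta(t)=(a(t),\lambda(t))$ with $|h(\cdot,\theta(t))|\le M$ on $B$ and $|h(x,\theta(t))|\to\infty$ as $t\to0$. After replacing $t$ by a power of $t$, the bounded function $\lambda(t)$ is analytic at $0$, and so is $t^\nu a(t)$ for some integer $\nu\ge0$. Therefore $t^\nu h(u,\theta(t))$ extends analytically to a neighborhood of $\bar X\times\{0\}$. Write it as $\sum_{j\ge0}f_j(u)t^j$, with each $f_j$ analytic on $X$.

The bound on $B$ forces $f_j=0$ on $B$ for $j<\nu$. Since $X$ is connected, these $f_j$ vanish on all of $X$. Then $h(x,\theta(t))$ is bounded as $t\to0$, a contradiction. □

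**Proof of Theorem 5**

Put $m=\lceil(n-N^*)/2\rceil$. Take pairs $(\theta_s,\theta_s')$ whose difference explodes at $x\in A$ and is bounded by some $\sigma$ at $N^*$ design points. Split the remaining indices into sets $J$ and $J'$ of size at most $m$. Let $\chi_s$ have responses $h(x_i,\theta_s')$ on $J'$ and $h(x_i,\theta_s)$ elsewhere. Then $\chi_s$ lies in both $D_n^m(\theta_s,\sigma)$ and $D_n^m(\theta_s',\sigma)$. For one of the two parameters, any estimator errs at $x$ by at least half the difference. Hence $m_n^*\le m$, which settles the case $N^*=n$.

If $N^*<n$, the stated $k$ satisfies $m=n-k+1\le k-N^*$. With fewer than $m$ replacements, the true parameter $\theta$ has $Q(\theta)\le k\sigma^2$. So at more than $N^*$ retained design points,
$$|h(x_i,\hat\theta)-h(x_i,\theta)|\le\sigma+(k\sigma^2+1)^{1/2}.$$
An unbounded error at a point of $A$ would make one such set of points loose for $\Delta$, which is impossible. Thus LMS and LTS attain $m$.

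For (a), Corollary 1 applied to $\Delta$ gives $q^*\le2p-1$. As in the proof of Theorem 3, almost surely $N^*\le q^*$ for all $n$, with equality for large $n$. For (b), $N^*$ is at least the number of design points in a plateau of $\Delta$, and the strong law of large numbers applies. □

**Proof of Theorem 6**

A plateau of $h$ would give one of $\Delta$, by fixing $\theta'$ and shrinking the ball. Both upper bounds therefore follow from Corollary 1.

Given any $p-1$ points, the map $\theta\mapsto(h(x_i,\theta))_{i<p}$ is continuous from a ball of $\mathbb R^p$ to $\mathbb R^{p-1}$. By invariance of domain it is not injective. So two distinct curves agree at these points, and they differ at some point, which is necessarily nontrivial. Multiplying both curves by $s\to\infty$ shows that the $p-1$ points are loose for $\Delta$. Hence $q^*\ge p-1$.

Now let $0\le j\le p-1\le j^*\le2p-1$. On $X=(1,2)$, take the union of four families of polynomials:

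1. all polynomials of degree at most $j$;
2. those of degree at most $p-1$ with nonnegative coefficients;
3. the even ones of degree at most $j^*$ with nonnegative coefficients;
4. the odd ones of degree at most $j^*$ with nonnegative coefficients.

Each family has at most $p$ coefficients. Since $\mathbb R^p$ is semialgebraically homeomorphic to a ball, we can parameterize the families continuously and semialgebraically inside four disjoint open balls of $\mathbb R^p$. The resulting model is tame and has a free amplitude. Family 2 gives it $p$ effective parameters.

The sequence $s\prod_{i\le j}(x-x_i)$ shows that any $j$ points are loose. No $j+1$ distinct points are loose. In family 1 this follows by interpolation, and in the other families a bound at one point bounds every coefficient. So $q=j$.

All differences have degree at most $j^*$. Hence $\Delta$ has no plateau, and no $j^*+1$ distinct points are loose for it. Finally, $s\prod_{i\le j^*}(x_i-x)$ has coefficients of alternating sign, so it is a member of family 3 minus a member of family 4. Any $j^*$ points are therefore loose for $\Delta$, and $q^*=j^*$. □
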